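# Semi-Infinite Optimization: Metric Stability of the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compact feasible set of a semi-infinite program is known to be topologically stable exactly when the extended Mangasarian–Fromovitz constraint qualification holds. We ask when it is *metrically* stable, that is, when $C^1$-small perturbations of the constraints change it only by bi-Lipschitz maps with constants close to one. This happens if and only if, at each feasible point, the equality constraints are regular and the distinct unit normals of the active inequalities exist and are linearly independent. For $C^2$-data satisfying the extended linear independence constraint qualification and the reduction principle, the distortion is at most proportional to the perturbation. For generic smooth data, an index manifold without boundary, and a feasible set of dimension at least three, the reduction principle is also necessary for this rate. Finally, the reduction principle can be enforced on the whole of a compact feasible set by a $C^1$-small perturbation, but in general not by a $C^2$-small one.

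**Key Words.** Semi-infinite optimization, Lipschitz distance, linear independence constraint qualification, reduction principle, genericity.

## 1. Introduction

We study sets defined by finitely many equations and a compact family of inequalities,

$$M[P]=\{x\in\mathbb R^n \mid H(x)=0,\ G(x,y)\ge 0 \text{ for all } y\in Y\},\qquad P=(H,G). \tag{1}$$

Here $H:\mathbb R^n\to\mathbb R^m$ and $G:\mathbb R^n\times\mathbb R^r\to\mathbb R$ are of class $C^1$, $k:=n-m\ge1$, and $Y\subset\mathbb R^r$ is a compact manifold with corners.

Jongen, Twilt, and Weber (Ref. 1) proved that a compact set (1), with $H\in C^2$, keeps its topological type under $C^1$-small perturbations exactly when the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) holds. For finite $Y$ this goes back to Ref. 2, and noncompact sets are treated in Ref. 3. Two further regularity conditions serve as tools in Ref. 1: the extended linear independence constraint qualification (ELICQ) and the reduction principle. Which stability properties of the feasible set do these two conditions express?

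For finitely many smooth constraints, linear independence yields stability up to diffeomorphism (Ref. 4). This answer fails for a continuum of constraints: even a disk acquires corners under $C^1$-small perturbations (Example 2.1). We therefore ask how much a homeomorphism onto the perturbed set has to distort distances.

Our main result says that, for compact $M[P]$, the distortion tends to zero with the perturbation if and only if (ELICQ) holds after active constraints with the same unit normal have been identified. To our knowledge this is new even for finite $Y$. The reduction principle governs the *rate* of convergence, in the sense of Theorems 2.2 and 2.4.

The reduction principle holds generically near local minimizers (Ref. 5), but its failure at other feasible points can persist under $C^4$-small perturbations (Refs. 1 and 6). We locate the threshold for this phenomenon. The failure can persist under $C^2$-small perturbations. For smooth data with compact feasible set, it can always be removed by perturbations that are small in $C^1$ and bounded in $C^2$.

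Several ideas are borrowed from other fields. Distortion is measured by the Lipschitz distance (Ref. 7). Patching almost isometric charts is familiar from Alexandrov spaces with nearly Euclidean local structure (Ref. 8, Theorem 9.8; Ref. 9). For necessity we use the rank invariant of zero-dimensional persistence (Ref. 10), applied to the volume density of the feasible set. Removing singularities by fine corrugations is in the spirit of Ref. 11.

Section 2 contains the statements and some examples. All proofs are given in Section 3.

## 2. Definitions and Main Results

As in Ref. 1, let
$$Y=\{y\in\mathbb R^r\mid u_1(y)=\dots=u_\alpha(y)=0,\ v_1(y)\ge0,\dots,v_\beta(y)\ge0\}$$
be nonempty and compact, where the $u_i,v_j$ are smooth ($C^\infty$). Put $J_0(y)=\{j\mid v_j(y)=0\}$. We assume that the gradients of the $u_i$ and of the $v_j$, $j\in J_0(y)$, are linearly independent at each $y\in Y$. We allow $\alpha=r$, so finite index sets are included.

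Pairs $P$ carry the strong (Whitney) topology $C^1_s$. The continuous function $|H(x)|+\max\{0,-\min_Y G(x,\cdot)\}$ is positive off $M[P]$. Hence, for each open $\mathcal V\supset M[P]$,

$$M[Q]\subset\mathcal V\quad\text{for all $Q$ in a $C_s^0$-neighborhood of $P$}. \tag{2}$$

In particular, the set $\mathcal C$ of pairs with compact feasible set is open. Given $P\in\mathcal C$, we fix closed balls $K\subset\mathbb R^n$ and $K'\subset\mathbb R^r$ containing $M[P]$ and $Y$ in their interiors. We write $\|\cdot\|$ for the $C^1$-norm on $K\times K'$.

For $x\in M[P]$, let $E(x)=\{y\in Y\mid G(x,y)=0\}$, and let $a(x,y)$ be the orthogonal projection of $D_x^TG(x,y)$ onto $\operatorname{Ker}DH(x)$.

**Definition 2.1.** Each of the following conditions at $x\in M[P]$ includes the requirement $\operatorname{rank}DH(x)=m$.

- **(EMFCQ)** Some vector $\xi$ satisfies $a(x,y)^T\xi>0$ for all $y\in E(x)$.
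- **(ELICQ)** The family $(a(x,y))_{y\in E(x)}$ is linearly independent.
- **(RLICQ)** The vectors $a(x,y)$, $y\in E(x)$, are nonzero, and the distinct elements of
$$\mathcal N(x)=\{a(x,y)/|a(x,y)| \mid y\in E(x)\}$$
are linearly independent.

The first two conditions are those of Ref. 1. We call the third the *ray linear independence constraint qualification*. It permits infinitely many active indices, and
$$\text{(ELICQ)}\Rightarrow\text{(RLICQ)}\Rightarrow\text{(EMFCQ)}.$$

Let $G\in C^2$. A local minimizer $y$ of $G(x,\cdot)|_Y$ is *nondegenerate* if the multipliers of the $v_j$, $j\in J_0(y)$, are positive and the Hessian of the Lagrangian is positive definite on the common kernel of the active constraint gradients. Such a minimizer continues to a $C^1$-family $y(x)$ of nondegenerate minimizers. The function $G(x,y(x))$ is then of class $C^2$, with derivative $D_xG(x,y(x))$ (Ref. 1, Section 2), and it is smooth if $G$ is. The *reduction principle* holds at $x\in M[P]$ if every $y\in E(x)$ is nondegenerate.

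**Definition 2.2.** The Lipschitz distance $d_L(A,A')\in[0,\infty]$ of compact sets $A,A'\subset\mathbb R^n$ is the infimum of all $\epsilon\ge0$ for which some bijection $f:A\to A'$ satisfies $\operatorname{Lip}f,\operatorname{Lip}f^{-1}\le e^\epsilon$.

For $P\in\mathcal C$, the set $M[P]$ is *metrically stable* if $d_L(M[Q],M[P])\to0$ as $Q\to P$. It is *stable at a linear rate* if there is a constant $c$ with
$$d_L(M[Q],M[P])\le c\,\|Q-P\|$$
for all $Q$ in a neighborhood of $P$.

**Theorem 2.1. Metric Stability Theorem.** For $P\in\mathcal C$, the following are equivalent.

(i) (RLICQ) holds at every point of $M[P]$.

(ii) For each $\epsilon>0$ and all $Q$ sufficiently near $P$, there is a homeomorphism $\Phi$ of $\mathbb R^n$ with
$$\Phi(M[P])=M[Q],\qquad \sup|\Phi-\mathrm{id}|\le\epsilon,\qquad \operatorname{Lip}(\Phi-\mathrm{id})\le\epsilon .$$

(iii) $M[P]$ is metrically stable.

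The maps in (iii) need not extend to $\mathbb R^n$ or be close to the identity. Moreover, $M[P]$ may have infinitely many corners, so destroying one corner need not by itself change the metric type. These are the main difficulties in proving necessity.

**Definition 2.3.** Let $P\in C^2$, $\bar x\in M[P]$, and $\bar y\in E(\bar x)$ with $J_0(\bar y)=\varnothing$. The index $\bar y$ is *essentially degenerate* if, in local coordinates $z$ on $Y$, some vector $e$ satisfies

$$D_z^2G(\bar x,\bar y)\,e=0,\qquad D_za(\bar x,\bar y)\,e\notin\mathbb R\,a(\bar x,\bar y). \tag{3}$$

**Theorem 2.2. Rate Theorem.** Let $P\in\mathcal C$ be of class $C^2$.

(a) If (ELICQ) and the reduction principle hold at every point of $M[P]$, then $M[P]$ is stable at a linear rate.

(b) If $k\ge3$ and some active index is essentially degenerate, then $M[P]$ is not stable at a linear rate.

**Theorem 2.3. Reduction Theorem.**

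(a) Let $P\in\mathcal C$ be smooth. For small $h>0$ there are smooth pairs $P_h\in\mathcal C$ such that (ELICQ) and the reduction principle hold at *every* point of $M[P_h]$. The differences $P_h-P$ are supported in a fixed compact set, have $C^1$-norm $O(h)$, and have bounded $C^2$-norm. In particular, the smooth pairs satisfying both conditions at all feasible points are $C_s^1$-dense in $\mathcal C$.

(b) Let $m=0$ and $Y=[-1,1]$, and let $G$ be the function of Ref. 1, Example 2.2,
$$G(x,y)=y^4+x_1y^2+x_2y+x_3. \tag{4}$$
Every $\tilde G\in C^2$ that is sufficiently $C^2$-close to $G$ on $[-1,1]^2\times[-4,4]\times Y$ violates the reduction principle at some feasible point.

Changing (4) outside this box makes its feasible set compact. Thus the perturbations in (a) cannot in general be $C^2$-small.

**Theorem 2.4. Genericity Theorem.**

(a) The pairs with metrically stable feasible set form a dense $G_\delta$-subset of $\mathcal C$ in the $C^1_s$-topology.

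(b) Let $k\ge3$ and $\beta=0$. There is a $C_s^\infty$-generic set $\mathcal A$ of smooth pairs with the following property. For $P\in\mathcal A\cap\mathcal C$, the set $M[P]$ is metrically stable, and it is stable at a linear rate if and only if the reduction principle holds at all its points.

From now on, $\chi$ denotes a smooth function on a Euclidean space with $0\le\chi\le1$, supported in the open unit ball and equal to one on the ball of radius $1/2$.

**Example 2.1.** Let $Y$ be the unit circle with angle $t$, and let $G=1-x_1\cos t-x_2\sin t$. The feasible set is the unit disk, and Theorem 2.2(a) applies. Subtract $\chi(t/\sigma)(1-\cos t)$ from $G$, with a fixed cutoff away from $K\times Y$. This perturbation has $C^1$-norm $O(\sigma)$. The point $(1,0)$ remains feasible and has an arc of active indices, so it becomes a corner. Hence the disk is not stable up to diffeomorphism, and (RLICQ), unlike (EMFCQ), is not an open condition.

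**Example 2.2.** A full-dimensional polytope described by one inequality per facet always satisfies (EMFCQ). By Theorem 2.1, it is metrically stable if and only if it is simple. So the cube is metrically stable and the octahedron is not.

**Remark 2.1.** Theorem 3.4 in the arXiv version of Ref. 12 states that Hausdorff convergence of convex bodies implies convergence in $d_L$. This would conflict with Theorem 2.1, but it does not hold in that generality. By (9) below, a square has Lipschitz distance at least $(\log2)/4$ from every convex body in the plane with $C^1$-boundary. Rounded squares are also discussed in Ref. 13.

## 3. Lemmas and Proofs of the Theorems

The letter $c$ denotes positive constants that may change from line to line. We repeatedly use that perturbations with support in a fixed compact set and small $C^1$-norm are $C^1_s$-small.

**Proof of Theorem 2.3.**

*Part (a).* We dig small wells into $G(x,\cdot)$ at the points of a grid in $Y$. Put $\phi(x)=\min_YG(x,\cdot)$. Constants are independent of $x\in K$ and of the parameters $h,\Lambda$ below.

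*Step 1. The grid.* Cover $Y$ by finitely many smooth charts of $\mathbb R^r$, in each of which the $u_i$ and some of the $v_j$ are coordinates, while the other $v_j$ exceed a positive constant. For $y\in Y$, use a chart containing a ball of fixed radius about $y$. If $h$ is small and $v_j(y)<h$, then $v_j$ is one of its coordinates. Changing this coordinate alone by at most $h$ gives the *$j$-curve* through $y$. It has bounded first and second derivatives and stays in $Y$ as long as $v_j\ge0$. Lagrange multipliers at critical points on $Y$ are partial derivatives in these charts, so they are bounded by a constant times the norm of the gradient.

For each $J\subset\{1,\dots,\beta\}$, choose a maximal $h$-separated subset of
$$Z_J=\{y\in Y\mid v_j(y)=0\ (j\in J),\ v_j(y)\ge h\ (j\notin J)\},$$
and let $\Gamma$ be the union of these finite sets. If $\ell\ge1$ is a Lipschitz constant for the $v_j$ on $K'$, distinct points of $\Gamma$ are at least $h/\ell$ apart.

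Starting from $y\in Y$ and setting to zero all $v_j$ with $v_j(y)<h$, we reach some $Z_J$. Hence there is $w\in\Gamma$ with $|w-y|\le ch$ and $J_0(w)\supset J_0(y)$. If $y$ minimizes $G(x,\cdot)|_Y$, the corresponding Lagrangian has zero gradient at $y$ and agrees with $G(x,\cdot)$ at $y$ and $w$. Taylor's formula gives

$$\min_{w\in\Gamma}G(x,w)\le\phi(x)+ch^2,\qquad x\in K. \tag{5}$$

*Step 2. The wells.* Put $\rho=1/(5\ell)$, and let $B_w$ be the open ball of radius $\rho h$ about $w$. For numbers $\gamma_w\in[0,h^2]$, define
$$q_w(y)=|y-w|^2+h\sum_{j\in J_0(w)}v_j(y)-h^2,$$

$$\tilde G(x,y)=G(x,y)+\sum_{w\in\Gamma}\chi\Big(\frac{y-w}{2\rho h}\Big)\big(\Lambda q_w(y)+\gamma_w\big),\qquad x\in K. \tag{6}$$

Extend the perturbation to all $x$ by a fixed cutoff. We first choose $\Lambda$ large and then $h\le1/\Lambda$ small. The summands have disjoint supports. For fixed $\Lambda$, their derivatives of orders $0,1,2$ are $O(h^2)$, $O(h)$, $O(1)$.

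Let $x\in K$, and let $y$ be a global minimizer of $\tilde G(x,\cdot)|_Y$. By (5), $\tilde G(x,y)\le\phi(x)+(c_1-\Lambda)h^2$ for a constant $c_1$. If $\Lambda>c_1$, one summand in (6) is therefore negative at $y$, and this summand is at least $\Lambda q_w(y)+\gamma_w$. Consequently,

$$\big(G(x,y)-\phi(x)\big)+\Lambda|y-w|^2\le c_1h^2. \tag{7}$$

For large $\Lambda$ we get $y\in B_w$. Thus $v_j(y)>0$ for $j\notin J_0(w)$, and $v_j(y)<h$ for $j\in J_0(w)$.

Let $j\in J_0(w)$, and increase $v_j$ by $h$ along the $j$-curve through $y$. Since $G\ge\phi$ on this curve, (7) and Taylor's formula show that the derivative of $G$ along it at $y$ is at least $-ch$. Again by (7), the derivative of $\Lambda q_w$ is at least $(\Lambda-c\sqrt\Lambda)h$. For large $\Lambda$, the derivative of $\tilde G$ is therefore positive. As $y$ is a minimizer, $v_j(y)=0$, and the multiplier of $v_j$ is positive.

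Since $\Lambda h\le1$, the multipliers at any local minimizer of $\tilde G(x,\cdot)|_Y$ in $B_w$ are bounded. The associated Lagrangian has Hessian $2\Lambda I+O(1)$ on $B_w$, which is positive definite for large $\Lambda$. So all global minimizers are nondegenerate. Moreover, this Lagrangian is at most $\tilde G(x,\cdot)$ on $Y$, with equality and zero gradient at the local minimizer. Hence $B_w$ contains at most one local minimizer.

*Step 3. Linear independence.* Let $\Omega_w$ be the open set of those $x\in\operatorname{int}K$ for which $B_w$ contains a nondegenerate local minimizer. The value of $\tilde G$ at that minimizer is $\psi_w(x)+\gamma_w$, where $\psi_w$ is smooth. Neither $\Omega_w$ nor $\psi_w$ depends on $\gamma$.

By Sard's theorem, we can choose $d\in\mathbb R^m$ with $|d|\le h^2$ and $\gamma\in[0,h^2]^\Gamma$ such that, for every $\Gamma'\subset\Gamma$, the point $(d,(-\gamma_w)_{w\in\Gamma'})$ is a regular value of $(H,(\psi_w)_{w\in\Gamma'})$ on its domain. Put $\tilde H=H-d$ on $K$, with the same cutoff, and $P_h=(\tilde H,\tilde G)$. By (2), $M[P_h]\subset\operatorname{int}K$ for small $h$. Active indices are global minimizers, so Step 2 gives the reduction principle, and the choice of $(d,\gamma)$ gives (ELICQ). The last assertion follows because smooth pairs are $C^1_s$-dense.

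*Part (b).* For $(t,s)\in[-1,1]^2$, the function $\min_Y\tilde G((t,s,x_3),\cdot)$ increases strictly in $x_3$ and changes sign on $[-4,4]$. Its zero gives a feasible point $x(t,s)$ depending continuously on $(t,s)$. The active sets $E(t,s)$ at these points are nonempty and have a closed graph. They avoid $\pm1$, because $\pm D_yG(x,\pm1)\ge1$.

For $s=1$, the minimizer of (4) is negative. The derivative $4y^3+2ty+1$ is concave on $[-1,0]$ and changes sign there, so this minimizer is unique and nondegenerate. Hence $E(t,1)$ is a single negative point. Symmetrically, $E(t,-1)$ is a single positive point.

We claim that

$$s<s',\quad y\in E(t,s),\quad y'\in E(t,s')\quad\Longrightarrow\quad y'\le y. \tag{8}$$

Indeed, with $x=x(t,s)$ and $x'=x(t,s')$,
$$\tilde G(x',\cdot)-\tilde G(x,\cdot)=(s'-s)A_2+(x_3'-x_3)A_3,$$
where $A_i$ is the mean of $D_{x_i}\tilde G$ along the segment from $x$ to $x'$. The functions $A_2$ and $A_3$ are $C^1$-close to $y$ and $1$. So the difference, divided by $A_3$, is strictly increasing. It is nonnegative at $y$ and nonpositive at $y'$, which proves (8).

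Assume that the reduction principle holds at all $x(t,s)$. Let $\mathcal T$ be the set of $t\in[-1,1]$ for which every $E(t,s)$ is a singleton. Nondegeneracy and compactness show that $\mathcal T$ is open, and $1\in\mathcal T$ by strict convexity. For $t\in\mathcal T$, the point $E(t,s)$ is continuous in $s$, so it takes all values between $E(t,1)$ and $E(t,-1)$. Since $\min_Y(y^4-y^2+sy)\le-1/4$, no $E(-1,s)$ contains $0$. Hence $-1\notin\mathcal T$.

Finally, $\mathcal T$ is closed. Let $t\in\overline{\mathcal T}$, and suppose that some $E(t,s)$ contains $y_-<y_+$. By (8), both points lie between $E(t,1)$ and $E(t,-1)$. Passing to the limit from $\mathcal T$, we find that each $y\in(y_-,y_+)$ belongs to some $E(t,s')$, and (8) forces $s'=s$. Then $E(t,s)$ is infinite, contrary to nondegeneracy. So $\mathcal T$ is a nonempty proper open and closed subset of $[-1,1]$, which is impossible. □

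The next two lemmas provide the homeomorphisms.

**Lemma 3.1.** Let $P\in\mathcal C$, let (RLICQ) hold at $\bar x\in M[P]$, and let $0<\eta\le1/2$. There are a closed ball $B\subset K$ about $\bar x$, a convex polyhedral cone $C$, and, for all $Q$ with $\|Q-P\|$ small, maps $F_Q:B\to\mathbb R^n$ such that:

(i) $\operatorname{Lip}(F_Q-\mathrm{id})\le\eta$, $F_P(\bar x)=0$, and $|F_Q-F_P|\le c\|Q-P\|$;

(ii) $M[Q]\cap B=F_Q^{-1}(C)$;

(iii) for $Q=(\tilde H,\tilde G)$, the value $F_Q(x)$ depends on $Q$ only through $\tilde H(x)$ and $\tilde G(x,\cdot)$.

If $P\in C^2$ and (ELICQ) and the reduction principle hold at $\bar x$, we can also achieve:

(iv) $F_P$ is of class $C^2$, and $\operatorname{Lip}(F_Q-F_P)\le c\|Q-P\|$.

**Proof.** Let $\mathcal N(\bar x)=\{\nu_1,\dots,\nu_p\}$, $p\ge0$, and let $E_i$ be the compact set of active indices with normal $\nu_i$. Choose disjoint compact neighborhoods $Y_i$ of $E_i$ in $Y$ on which $a(\bar x,\cdot)\neq0$. On these sets define continuous functions $\lambda,\tau$ by
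$$D_xG(\bar x,y)-\lambda(y)^TDH(\bar x)=a(\bar x,y)^T,\qquad \tau(y)=1/|a(\bar x,y)|.$$
If $E_i$ is a single point, use instead the values at that point on all of $Y_i$. Put
$$\phi_i^Q(x)=\min_{y\in Y_i}\tau(y)\big[\tilde G(x,y)-\lambda(y)^T\tilde H(x)\big].$$
Complete the rows of $DH(\bar x)$ and the $\nu_i^T$, by the rows of a matrix $R$, to a nonsingular matrix $L$. Define
$$F_Q(x)=L^{-1}\big(\tilde H(x),\phi_1^Q(x),\dots,\phi_p^Q(x),R(x-\bar x)\big),$$
$$C=L^{-1}\big(\{0\}\times[0,\infty)^p\times\mathbb R^{k-p}\big).$$

If the $Y_i$, $B$, and $\|Q-P\|$ are small, then on $B$ the matrix $D\tilde H$ is close to $DH(\bar x)$, and the $x$-gradients of all functions under the $i$th minimum are uniformly close to $\nu_i$. A minimum of $\epsilon$-Lipschitz functions is $\epsilon$-Lipschitz. Hence $\phi_i^Q(x)-\nu_i^Tx$ has a small Lipschitz constant, and (i) follows. After fixing the $Y_i$, shrink $B$ and $\|Q-P\|$ until $\tilde G>0$ on $B\times(Y\setminus\bigcup Y_i)$. This gives (ii), and (iii) is clear.

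Under the additional assumptions, $E_i=\{y_i\}$. Since $\lambda$ and $\tau$ are now constant on $Y_i$, it suffices to prove (iv) for $\psi_i^Q(x)=\min_{Y_i}\tilde G(x,\cdot)$. For small $Y_i$ and $B$, there is $c_0>0$ with
$$G(x,y)\ge G(x,y_i(x))+c_0|y-y_i(x)|^2\quad\text{on } B\times Y_i.$$
To see this, add to the Lagrangian a large multiple of the sum of squares of the constraints active at $y_i$. The result is uniformly convex near $y_i$ and is critical at $y_i(x)$. Since the inequality multipliers are positive, it is at most $G(x,\cdot)$ on $Y_i$, with equality at $y_i(x)$.

In particular, $\psi_i^P(x)=G(x,y_i(x))$ is of class $C^2$. If $\tilde y$ minimizes $\tilde G(x,\cdot)$ on $Y_i$, then
$$c_0|\tilde y-y_i(x)|^2\le(G-\tilde G)(x,\tilde y)-(G-\tilde G)(x,y_i(x))\le\|Q-P\|\,|\tilde y-y_i(x)|.$$
Wherever the Lipschitz function $\psi_i^Q$ is differentiable, its derivative is $D_x\tilde G(x,\tilde y)$. By the last estimate, this differs from $D_xG(x,y_i(x))$ by at most $c\|Q-P\|$. □

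**Lemma 3.2.** Let $B$ be a closed ball and $S\subset\operatorname{int}B$ compact. Let $F_0,F_1:B\to\mathbb R^n$ agree off $S$ and satisfy $\operatorname{Lip}(F_j-\mathrm{id})\le\eta\le1/2$. Then there is a homeomorphism $\Phi$ of $\mathbb R^n$, equal to the identity off $S$, with
$$F_1\circ\Phi=F_0\text{ on }B,\qquad \operatorname{Lip}(\Phi-\mathrm{id})\le4\eta,\qquad |\Phi-\mathrm{id}|\le2\sup|F_1-F_0|.$$
If in addition $|F_j-F|\le\delta$ and $\operatorname{Lip}(F_j-F)\le\delta$ for $j=0,1$ and some $C^2$-map $F$, then
$$\operatorname{Lip}(\Phi-\mathrm{id})\le(4+8\operatorname{Lip}DF)\,\delta.$$

**Proof.** Extend $f_j=F_j-\mathrm{id}$ to $\mathbb R^n$ by composing it with the nearest point projection onto $B$. The extensions are $\eta$-Lipschitz and agree off $S$. By the contraction principle, the extended maps $F_j$ are bi-Lipschitz homeomorphisms of $\mathbb R^n$.

Put $\Phi=F_1^{-1}\circ F_0$. This map is the identity off $S$, so it preserves $S$ and $B$. We have $\operatorname{Lip}F_1^{-1}\le2$, $\operatorname{Lip}\Phi\le3$, and $\Phi-\mathrm{id}=f_0-f_1\circ\Phi$. These facts give the first two estimates.

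As $\Phi$ is bi-Lipschitz, the chain rule gives, for almost all $x\in B$,
$$D\Phi(x)-I=DF_1(\Phi(x))^{-1}\big[DF_0(x)-DF_1(\Phi(x))\big].$$
Since $|\Phi(x)-x|\le4\delta$, the norm of the right side is at most $2(2\delta+4\delta\operatorname{Lip}DF)$. □

We turn to lower bounds for $d_L$. Let $\mathcal H^k$ be Hausdorff measure, normalized so that the unit ball of $\mathbb R^k$ has measure one. For a closed set $A\subset\mathbb R^n$ and $x\in A$, define the logarithmic density
$$\theta_A(x)=\log\liminf_{\rho\to0}\rho^{-k}\,\mathcal H^k\big(A\cap B(x,\rho)\big).$$
For a cone $C$, write $\theta(C)=\theta_C(0)$. A bijection $f:A\to A'$ with $\operatorname{Lip}f,\operatorname{Lip}f^{-1}\le e^\epsilon$ changes distances by a factor of at most $e^\epsilon$ and measures by a factor of at most $e^{k\epsilon}$. Therefore

$$\theta_A-2k\epsilon\le\theta_{A'}\circ f\le\theta_A+2k\epsilon. \tag{9}$$

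**Definition 3.1.** For $b\le b'$, let $\kappa_A(b,b')\in\{0,1,\dots,\infty\}$ be the number of connected components of $\{\theta_A\le b'\}$ that meet $\{\theta_A\le b\}$.

**Lemma 3.3.**

(i) If $2k\,d_L(A,A')<t\le(b'-b)/2$, then $\kappa_A(b,b')\le\kappa_{A'}(b+t,b'-t)$.

(ii) If $P\in\mathcal C$ satisfies (RLICQ) at all feasible points, then $\kappa_{M[P]}(b,b')<\infty$ whenever $b<b'$.

**Proof.** (i) Choose $f$ as in (9), with $2k\epsilon\le t$. It maps $\{\theta_A\le b\}$ into $\{\theta_{A'}\le b+t\}$. Its inverse maps each component of $\{\theta_{A'}\le b'-t\}$ into one component of $\{\theta_A\le b'\}$. So points representing different components on the left have images representing different components on the right.

(ii) Write $M=M[P]$, and let $\bar x\in M$. Apply Lemma 3.1 with $\eta$ so small that, by (9), $\theta_M$ and $\theta_C\circ F_P$ differ by at most $(b'-b)/2$ on $M\cap\operatorname{int}B$. As in the proof of Lemma 3.2, $F_P$ extends to a homeomorphism of $\mathbb R^n$. Thus $F_P(\operatorname{int}B)$ contains a ball about $0$.

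For $z\in C$ and $s>0$ we have $\theta_C(sz)=\theta_C(z)$. Also $\theta_C(0)\le\theta_C(z)$, because $z+C\subset C$. Hence, if $x\in M$ is near $\bar x$ and $\theta_M(x)\le b$, the preimage of the segment $[0,F_P(x)]$ joins $\bar x$ to $x$ within $\{\theta_M\le b'\}$. So every point of $M$ has a neighborhood in which $\{\theta_M\le b\}$ meets at most one component of $\{\theta_M\le b'\}$. Compactness completes the proof. □

The next lemma shows that a linear dependence among active normals allows us to change $\kappa$, at levels that do not depend on the size of the perturbation.

Let $P\in\mathcal C$, $\bar x\in M[P]$, $\operatorname{rank}DH(\bar x)=m$, and $T=\operatorname{Ker}DH(\bar x)$. Suppose that $y_1,\dots,y_q\in E(\bar x)$, $q\ge3$, and that the vectors $a_i=a(\bar x,y_i)$ are minimally linearly dependent and lie in an open half-space of $T$. Their linear relation is unique up to a factor, has no zero coefficient, and has coefficients of both signs. After renumbering, it reads

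$$\sum_{i\in I}\lambda_ia_i=\sum_{i\notin I}\lambda_ia_i,\qquad \lambda_i>0,\quad |I|\ge2,\quad q\notin I. \tag{10}$$

For $J\subset[q]:=\{1,\dots,q\}$, put $C_J=\{\xi\in T\mid a_i^T\xi\ge0,\ i\in J\}$, and define
$$\theta_0=\theta(C_{[q]}),\qquad \theta_1=\min_{i\in I}\theta(C_{[q]\setminus\{i\}}).$$

**Lemma 3.4.** In this situation, $\theta_0<\theta_1$. Let $\theta_0<b<b'<\theta_1$, and let $N\ge1$ be an integer, with $N=1$ if $k<q$. Then every neighborhood of $P$ contains pairs $Q_0,Q_N$ with
$$\kappa_{M[Q_N]}(b,b')=\kappa_{M[Q_0]}(b,b')+N.$$

**Proof.** Since (10) is the only relation and $|I|\ge2$, no $a_i$ with $i\in I$ is a nonnegative combination of the others. By Farkas' lemma, $C_{[q]\setminus\{i\}}$ strictly contains $C_{[q]}$. Both are closed convex cones with interior points in $T$, so $\theta_0<\theta_1$. We may assume that $\bar x=0$.

*Step 1. Linearization.* Add to $G$ a small positive multiple of $\prod_i|y-y_i|^2$, cut off away from $\{0\}\times Y$. Then the $y_i$ are the only active indices at $0$, and their $x$-gradients are unchanged. Denote the new function again by $G$. The functions
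$$H(x)-DH(0)x,\qquad G(x,y)-G(0,y)-D_xG(0,y_i)x$$
vanish together with their first derivatives at $0$ and $(0,y_i)$, respectively. Multiply them by $\chi(x/\rho)$ and $\chi((x,y-y_i)/\rho)$, and subtract the products from $H$ and $G$. These products have $C^1$-norm $o(1)$ as $\rho\to0$, and $G(0,\cdot)$ is not changed.

We obtain a pair $(H',G')$ arbitrarily near $P$, an open ball $B_0$ about $0$, and disjoint open neighborhoods $W_i$ of the $y_i$ such that, for $x\in B_0$,
$$H'(x)=DH(0)x,\qquad G'(x,y)=G(0,y)+D_xG(0,y_i)x\quad(y\in W_i),$$
and $G'(x,y)>0$ for $y\in Y\setminus\bigcup W_i$.

*Step 2. Two resolutions.* Choose a smooth function $0\le\zeta\le1$ with compact support in $W_q$ and $\zeta(y_q)=1$. If $s\ge0$ is smooth and supported in $B_0$, the feasible set of $(H',G'-s(x)\zeta(y))$ is given in $B_0$ by

$$x\in T,\qquad a_i^Tx\ge0\ \ (i<q),\qquad a_q^Tx\ge s(x). \tag{11}$$

Take a smaller open ball $B_1$ about $0$, and such a function $s_0$ that is positive on $B_1$. The space $\{x\in T\mid a_i^Tx=0\text{ for all }i\}$ has dimension $k-q+1$, so it contains $N$ distinct points of $B_1$. Let $s_N\ge0$ be smooth, agree with $s_0$ outside a compact subset of $B_1$, and vanish in $B_1$ exactly at these points. Define $Q_0$ and $Q_N$ by $s=\epsilon s_0$ and $s=\epsilon s_N$, with $\epsilon>0$ small.

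Let $x\in B_1$ satisfy (11) and $s(x)>0$. By (10),
$$\sum_{i\in I}\lambda_ia_i^Tx\ge\lambda_qs(x)>0.$$
So the set $J$ of constraints of (11) active at $x$ omits an element of $I$. The $a_i$, $i\in J$, are linearly independent, and the active gradients on $T$ differ from them by $O(\epsilon)$. The logarithmic density at $x$ is therefore that of the linearized cone, which is $\theta(C_J)+o(1)$ as $\epsilon\to0$, uniformly in $x$. Since $\theta(C_J)\ge\theta_1$, it exceeds $b'$ for small $\epsilon$.

At each of the $N$ chosen points, $s_N$ and $Ds_N$ vanish. The logarithmic density of $M[Q_N]$ there is $\theta_0<b$. Outside $B_1$, the two feasible sets and their densities coincide. Thus $\{\theta_{M[Q_N]}\le b'\}$ consists of $\{\theta_{M[Q_0]}\le b'\}$ and $N$ additional isolated points, each of which is counted by $\kappa$. □

**Proof of Theorem 2.1.** Write $M=M[P]$. If $M$ is empty, all three statements hold by (2). The implication (ii) ⇒ (iii) is immediate.

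*Sufficiency: (i) ⇒ (ii).* Fix $\eta\in(0,1/2]$, and cover $M$ by the interiors of finitely many balls from Lemma 3.1. Take a smooth partition of unity $(\omega_z)_{z\in\mathbb Z^n}$ on $\mathbb R^n$, with compact supports $S_z\subset\rho(z+(-1,1)^n)$. Let $Z$ be the finite set of those $z$ for which $S_z$ meets $M$. For small $\rho$, each $S_z$, $z\in Z$, lies in the interior of one of the balls. Divide $Z$ into classes $Z_1,\dots,Z_{2^n}$ modulo $2\mathbb Z^n$. Within each class, the supports are disjoint.

All these choices precede the choice of $Q$. Put
$$P_0=P,\qquad P_j=P_{j-1}+\sum_{z\in Z_j}\omega_z\cdot(Q-P).$$
These pairs, and the pairs $P_{j-1}+\omega_z(Q-P)$, differ from $P$ by at most $c\|Q-P\|$ in norm. The last pair $P_{2^n}$ agrees with $Q$ over a fixed neighborhood of $M$. By (2), $M[P_{2^n}]=M[Q]$ for $Q$ near $P$.

For $z\in Z_j$, apply Lemma 3.2 to the maps that Lemma 3.1 associates with $P_{j-1}$ and $P_{j-1}+\omega_z(Q-P)$. We obtain a homeomorphism that is the identity off $S_z$ and maps $M[P_{j-1}]\cap S_z$ onto $M[P_j]\cap S_z$. Because the supports are disjoint, these maps combine into a homeomorphism $\Phi_j$ with $\Phi_j(M[P_{j-1}])=M[P_j]$. The bound $\operatorname{Lip}(\Phi_j-\mathrm{id})\le4\eta$ holds locally, and hence on $\mathbb R^n$.

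The composition $\Phi=\Phi_{2^n}\circ\dots\circ\Phi_1$ maps $M$ onto $M[Q]$ and satisfies
$$\operatorname{Lip}(\Phi-\mathrm{id})\le(1+4\eta)^{2^n}-1,\qquad|\Phi-\mathrm{id}|\le c\|Q-P\|.$$
The number of factors does not depend on $\eta$. Choosing first $\eta$ and then the neighborhood of $P$, we obtain (ii).

*Necessity: (iii) ⇒ (i).*

*Step 1. (EMFCQ) holds on $M$.* On an open neighborhood of $P$, all feasible sets are compact and homeomorphic to $M$. Suppose that (EMFCQ) fails at $\bar x$. Within this neighborhood, replace $H$ by a smooth map with the same value and derivative at $\bar x$ (Ref. 1, Lemma 3.8). The new pair has a compact, topologically stable feasible set and violates (EMFCQ). This contradicts the stability theorem quoted in Section 1 (Ref. 1, Theorem 2.3; Ref. 2 for finite $Y$).

*Step 2. $\kappa_M(b,b')$ is finite for $b<b'$.* Put $t=(b'-b)/3$. By (iii) and Theorem 2.3(a), some $Q\in\mathcal C$ satisfies (ELICQ) at all feasible points and $2k\,d_L(M,M[Q])<t$. Lemma 3.3 gives
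$$\kappa_M(b,b')\le\kappa_{M[Q]}(b+t,b'-t)<\infty.$$

*Step 3. (RLICQ) holds on $M$.* Suppose that it fails at $\bar x$. By Step 1, $\mathcal N(\bar x)$ is a linearly dependent set of unit vectors in an open half-space. A minimally dependent subset has at least three elements, so Lemma 3.4 applies and provides $\theta_0<\theta_1$. Consider
$$g(t)=\kappa_M(\theta_0+t,\theta_1-t),\qquad 0<t<(\theta_1-\theta_0)/2.$$
This function is nondecreasing and, by Step 2, takes values in the nonnegative integers. So it is constant on some interval $[t-\sigma,t+\sigma]$ with $\sigma>0$.

By (iii), $2k\,d_L(M,M[Q])<\sigma$ for all $Q$ near $P$. Two applications of Lemma 3.3(i) give
$$g(t-\sigma)\le\kappa_{M[Q]}(\theta_0+t,\theta_1-t)\le g(t+\sigma).$$
The middle term thus has the same finite value for all $Q$ near $P$. This contradicts Lemma 3.4 with $N=1$. □

**Proof of Theorem 2.2.**

*Part (a).* Repeat the sufficiency proof with $\eta=1/2$, using Lemma 3.1(iv) and the last assertion of Lemma 3.2. Each factor now satisfies $\operatorname{Lip}(\Phi_j-\mathrm{id})\le c\|Q-P\|$. For $Q$ near $P$, the composition satisfies a bound of the same form.

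*Part (b).* Suppose that $M=M[P]$ is stable at a linear rate. Then (RLICQ) holds by Theorem 2.1, and $\kappa_M(b,b')<\infty$ for $b<b'$.

Take $\bar x,\bar y,e$ as in (3), with $|e|=1$ and $\bar y$ corresponding to $z=0$. Write $g(z)$ and $a(z)$ for $G(\bar x,\cdot)|_Y$ and $a(\bar x,\cdot)$ in these coordinates. Fix $\epsilon\in(0,1/2)$. For small $\sigma>0$, put
$$a_\pm=a(\pm\sigma e),\qquad d=\tfrac12(a_++a_-)-a(0)=o(\sigma),$$
$$G_\sigma=G-\chi(x-\bar x)\,g(z)\sum_\pm\chi\Big(\frac{z\mp\sigma e}{\epsilon\sigma}\Big)+\chi\Big(\frac{x-\bar x}{\epsilon\sigma}\Big)\chi\Big(\frac z{\epsilon\sigma}\Big)\,d^T(x-\bar x).$$
Extend the added terms off $Y$ by a fixed cutoff in the coordinates $u_i$, and let $P_\sigma=(H,G_\sigma)$.

We have $g(0)=0$, $Dg(0)=0$, and $D^2g(0)e=0$. Hence, for $|z\mp\sigma e|\le\epsilon\sigma$,
$$|g(z)|\le c\epsilon^2\sigma^2+o(\sigma^2),\qquad|Dg(z)|\le c\epsilon\sigma+o(\sigma).$$
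For $\sigma$ sufficiently small, depending on $\epsilon$, the $C^1$-norm of $P_\sigma-P$ is therefore at most $c_1\epsilon\sigma$. The constant $c_1$ is independent of $\epsilon$ and $\sigma$.

The point $\bar x$ is feasible for $P_\sigma$. The indices $z=\sigma e,-\sigma e,0$ are active, with projected gradients $a_+$, $a_-$, and $(a_++a_-)/2$. Since $a_\pm=a(0)\pm\sigma Da(0)e+o(\sigma)$, condition (3) shows that $a_+$ and $a_-$ are linearly independent. It also shows that the angles $\alpha_\pm$ between $a_\pm$ and their mean are at least $c\sigma$. So Lemma 3.4 applies to $P_\sigma$, with $q=3\le k$ and with $I$ consisting of the two outer indices.

A wedge whose normals form the angle $\alpha$ has density $(\pi-\alpha)/(2\pi)$. Therefore
$$\theta_1-\theta_0=\log\frac{\pi-\max(\alpha_+,\alpha_-)}{\pi-\alpha_+-\alpha_-}\ge c_2\sigma,$$
with $c_2>0$ independent of $\epsilon$ and $\sigma$.

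Put $t=(\theta_1-\theta_0)/5$, and choose $N>\kappa_M(\theta_0+2t,\theta_1-2t)$. Lemma 3.4 gives a pair $Q$, arbitrarily near $P_\sigma$, with $\kappa_{M[Q]}(\theta_0+t,\theta_1-t)\ge N$. By Lemma 3.3(i),
$$d_L(M[Q],M)\ge\frac t{2k}\ge\frac{c_2\sigma}{10k},\qquad\text{whereas}\qquad\|Q-P\|\le2c_1\epsilon\sigma.$$
Since $\epsilon$ is arbitrary and $\sigma$ may tend to zero, this contradicts the linear rate. □

**Proof of Theorem 2.4.**

*Part (a).* The pairs in question are the continuity points of $P\mapsto M[P]$ with respect to the extended pseudometric $d_L$. They therefore form a $G_\delta$-set. Density follows from Theorems 2.3(a) and 2.1.

*Part (b).* By Ref. 1, Theorem 2.4(a), generic smooth pairs satisfy (ELICQ) at all feasible points. For finite $Y$ this is classical (Ref. 4).

Generically, zero is also a regular value of $(H,G,D_z^TG)$ on $\mathbb R^n\times Y$, in local coordinates $z$ on $Y$. Indeed, on a compact subset of a chart this condition is open. It is dense by Sard's theorem, since we can locally add constants to $H$ and affine functions of $z$ to $G$. Countably many such compact sets cover $\mathbb R^n\times Y$. Let $\mathcal A$ be the set of pairs with both generic properties.

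For $P\in\mathcal A\cap\mathcal C$, Theorem 2.1 gives metric stability. If the reduction principle holds at all feasible points, Theorem 2.2(a) gives a linear rate. Otherwise, since $\beta=0$, there are an active pair $(\bar x,\bar y)$ and $e\ne0$ with $D_z^2G(\bar x,\bar y)e=0$. We also have $D_zG(\bar x,\bar y)=0$. Regularity then implies that $e^TD_xD_z^TG$ is not a linear combination of $D_xG$ and the rows of $DH$ at this point. This is condition (3), so Theorem 2.2(b) excludes a linear rate. □
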